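# Matching a Clairvoyant Scheduler in Payment Channel Networks: The Exact Liquidity Threshold for Equal Amounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Payment channel networks (PCNs) lose payments when funds sit in the wrong place. For one channel and equal amounts, Papadis and Tassiulas gave an online policy, based on buffers and deadlines, that minimizes the dropped amount on every sample path. We determine exactly how much liquidity such a guarantee costs in an arbitrary network with a central controller and free routing.

The benchmark is a clairvoyant scheduler with $W$ coins in a pool shared by all $n$ nodes. It is at least as strong as any PCN of total capacity $W$. Suppose that payments have unit amounts, and that at most $B+1$ of them are between arrival and deadline at once. We prove that some online policy drops no more than the benchmark, at all times and on all such sample paths, if and only if every nonempty proper set $S$ of nodes has inbound liquidity at least

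$$(W+B)\bigl(|S|(n-|S|)-1\bigr)+(\text{the benchmark's initial holdings outside } S).$$

Our policy is deterministic and runs in polynomial time, and the condition is necessary even for randomized policies. The single-channel theorem is the case $n=2$. Without buffering, an online pool needs exactly $(n-1)^2W$ coins. We also give a sufficient condition for unequal amounts of bounded size.

## 1 Introduction

A PCN settles payments away from the blockchain, using funds locked in two-party channels. Every payment moves these funds, so it changes which later payments are possible. An operator must decide which payments to serve, when, and along which routes, without knowing future demand.

Papadis and Tassiulas [1] proposed letting payments wait in a buffer until a deadline. Their policy PMDE (Process or Match on Deadline Expiration) has a strong property on a single channel with equal amounts: on every sample path and at every time, no schedule has dropped less. Knowing the future is therefore worth nothing on one channel. They discuss stars and general graphs, and leave joint routing and scheduling as an open direction.

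With a third node, knowing the future matters. Suppose that three nodes share a pool of coins and execute every feasible payment. Payments to node 3 can empty nodes 1 and 2. An endless exchange between nodes 1 and 2 is then lost, although a scheduler that had kept one coin at node 1 could serve all of it. This happens however large the pool is. Balancing policies avoid such deadlocks, but their guarantees allow a loss that grows with the length of the input [9, 10].

We show that a finite amount of extra liquidity removes the loss entirely, and we find the exact amount for every topology. Throughout, a central controller may use any routes. The benchmark is a clairvoyant pool of $W$ coins, and $B$ bounds the amount that is within its deadline alongside any one payment. Our contributions are as follows.

- For unit amounts, we give a necessary and sufficient cut condition under which an online policy never drops more than the benchmark (Theorem 1). The policy that achieves it reduces to PMDE on a single channel.
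- We show that a cut whose capacity is one coin below the resulting threshold forces a loss linear in the number of payments (Theorem 2).
- For indivisible amounts of size at most $m$ and pair-dependent fee rates, we give a policy that decides on arrival and earns at least as much as the benchmark. Inbound liquidity $(W+B+2m)|S|(n-|S|)$ suffices for it (Theorem 3).
- For unit amounts without buffering, we relate the competitive ratio below the threshold to the sparsest cut of the network (Theorem 4).

Sections 2 and 3 give the background and the model. Section 4 proves the main result, Section 5 treats general amounts, and Section 6 treats networks below the threshold. Section 7 discusses related work and Section 8 concludes.

## 2 Background

**Channels and pools.** A channel splits a fixed capacity into two balances. A payment sent along a path moves its amount forward in each channel, and either all hops succeed or none does. A *pool* is a multi-party channel in which each node can pay any other node out of its holdings. A pool on two nodes is an ordinary channel.

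**Flows.** Let $V$ be a set of $n\ge2$ nodes. A *type* is an ordered pair $a=(i,j)$ of distinct nodes, and we put $\partial_a=\mathbf 1_j-\mathbf 1_i\in\mathbb R^V$. For a vector $f$ indexed by types, write $\partial f=\sum_a f_a\partial_a$ and $|f|=\sum_af_a$. For $z\in\mathbb R^V$, write $z(S)=\sum_{i\in S}z_i$.

A *cut* is a set $S$ with $\emptyset\ne S\subsetneq V$. Type $(i,j)$ *enters* $S$ if $i\notin S$ and $j\in S$, and *leaves* $S$ if the reverse holds. The number of types entering $S$ is

$$N_S=|S|(n-|S|).$$

The *flow problem* $(z,\kappa)$ is to minimize $|f|$ subject to $\partial f=z$ and $0\le f\le\kappa$. We use two classical facts [15].

- **(F1)** If $z(V)=0$, the problem is feasible exactly when $z(S)\le\sum_{a\text{ enters }S}\kappa_a$ for every cut $S$.
- **(F2)** For integer data, the optimal flows form a polytope with integer vertices.

## 3 Problem formulation

A payment has a type, an amount, an arrival time and an expiration time. A sample path has finitely many arrivals in each bounded interval. Simultaneous events occur in a fixed order, with each arrival before the corresponding expiration.

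A payment is *open* from its arrival through its expiration, whether or not it has been executed. It may be executed, in full, at any time while it is open. Otherwise it is dropped at expiration. A sample path has *backlog at most $B$* if, whenever a payment is open, the other open payments have total amount at most $B$. Zero buffering times and distinct arrival times give $B=0$. We identify a set of payments with its vector of total amounts by type.

The *inbound liquidity* $I(S)$ of a cut is the total initial balance that nodes outside $S$ hold in their channels with nodes in $S$. The capacity of the cut is $C(S)=I(S)+I(V\setminus S)$.

Let $d\in\mathbb R^V$ list the net amounts received so far. The liquidity still available into $S$ is $I(S)-d(S)$, whichever routes were used (compare [11, 12]). By the max-flow min-cut theorem, a payment of type $a$ and amount $\mu$ can be executed exactly when

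$$(d+\mu\partial_a)(S)\le I(S)\quad\text{for every cut }S. \tag{1}$$

With integer balances, a unit payment needs one path, and any path with positive balances will do. Larger payments may use several paths atomically. A pool with initial holdings $q$ also obeys (1), with $I(S)=q(V\setminus S)$. We use the word *system* for either a PCN or a pool.

The **benchmark** is a pool with initial holdings $y^0\ge0$, where $y^0(V)=W$. A benchmark schedule $\pi$ may depend on the whole sample path. Every schedule on a PCN of total capacity $W$ is a benchmark schedule, if $y^0_i$ is the total initial balance of node $i$.

The *blockage* $R(t)$ of a policy is the amount it has dropped by time $t$, and its *throughput* $T(t)$ is the amount it has executed. We write $R^\pi$ and $T^\pi$ for the benchmark.

An online policy knows $W$, $B$ and $y^0$, and sees all balances and all payments that have arrived, including their deadlines. Deadlines are end to end, execution is instantaneous, and fees are not deducted from balances. For a randomized policy, the sample path is fixed independently of its random choices.

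## 4 Sample-path optimal scheduling in a network

In this section all amounts equal 1. All balances and holdings are integers, $W\ge1$ and $B\ge0$ are integers, and

$$K=W+B.$$

### 4.1 General case: network with buffers

The policy tracks the vector $x=y^0+d$ and keeps it in the set

$$P=\{x\in\mathbb Z^V:\ x(V)=W,\ \ x(S)\le b(S)\text{ for all cuts }S\},\qquad b(S)=K(N_S-1)+W.$$

Note that $y^0\in P$. The policy acts only when a payment that it has not executed expires.

> **Algorithm 1: N-PMDE (Network PMDE)**
>
> On expiration of an unexecuted payment $e$ of type $a=(i,j)$:
>
> 1. Split the other open payments into $A$ (not yet executed) and $L$ (already executed).
> 2. Compute an optimal flow $\bar f$ for the problem given by $\bar z=x-\frac W2(\mathbf 1_i+\mathbf 1_j)+\frac12\partial A$ and $\bar\kappa_{uv}=K-\frac12L_{vu}$.
> 3. If $\bar f_a\ge\frac12(K-L_{ji})$, drop $e$ and stop.
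> 4. While some cut $S$ has $(x+\partial_a)(S)>b(S)$:
>    - Let $M$ consist of $(j,i)$ and all types that leave $S$ and occur in $A$.
>    - Choose $(u,v)\in M$ to maximize $\hat x_u-\hat x_v$, where $\hat x=x+\partial_a+\frac12\partial A$.
>    - If $A_{uv}=0$, drop $e$ and stop.
>    - Otherwise execute the first-expiring payment of type $(u,v)$ in $A$, and update $x$, $A$ and $L$.
> 5. Execute $e$.

The flow $\bar f$ estimates which payments the policy has executed in excess of the benchmark. If this surplus is already large on type $a$, the policy can afford to drop $e$. Otherwise it tries to execute $e$, and makes room by executing buffered payments across any cut that blocks it.

Each expiration takes one minimum-cost flow computation and at most $|A|+1$ iterations. Since $b(S)$ depends only on $|S|$, a violated cut can be found by sorting.

> **Theorem 1.** For any system, the following statements are equivalent.
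>
> **(a)** Every cut $S$ satisfies $I(S)\ge (W+B)(N_S-1)+y^0(V\setminus S)$.
>
> **(b)** On every unit-amount sample path with backlog at most $B$, all executions of N-PMDE are feasible, and $R(t)\le R^\pi(t)$ for all $t$ and all benchmark schedules $\pi$.
>
> **(c)** Some randomized online policy has $\mathbb E R(t)\le R^\pi(t)$ for all such sample paths, all $t$ and all $\pi$.

Clearly (b) implies (c). We prove that (a) implies (b) using three lemmas, and that (c) implies (a) in Section 4.2. The backlog bound gives $|A|+|L|\le B$ throughout Algorithm 1.

**Lemma 1.** *N-PMDE keeps $x\in P$ after every execution, and the problem in step 2 is always feasible.*

*Proof.* Step 5 keeps $x$ in $P$ by the loop condition. Consider an execution in step 4. Since $x\in P$, the cut $S$ is tight, meaning $x(S)=b(S)$. Type $a$ enters $S$, so every type in $M$ leaves $S$.

If $x+\partial_{uv}\notin P$, then $(u,v)$ enters another tight cut $S'$. Thus $u\in S\setminus S'$ and $v\in S'\setminus S$. For cuts we have $b(S)=KN_S-B$. Allowing for $S\cap S'=\emptyset$ and for $S\cup S'=V$, we have

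$$x(S\cap S')\le KN_{S\cap S'},\qquad x(S\cup S')\le KN_{S\cup S'}+W.$$

Now $x(S)+x(S')=x(S\cap S')+x(S\cup S')$, while

$$N_S+N_{S'}-N_{S\cap S'}-N_{S\cup S'}=2\,|S\setminus S'|\,|S'\setminus S|\ge2.$$

Together these give $2K\le2B+W$, which contradicts $W\ge1$.

For step 2, we have $\bar z(V)=0$ and $\bar z(S)\le KN_S-B+|A|/2\le KN_S-|L|/2$. So (F1) applies. ∎

The next lemma lets one reference flow give information about every benchmark schedule. Its proof is a cycle-exchange argument of the kind used in the sensitivity analysis of flows [14]. We state it for general costs because Section 5 needs that form.

**Lemma 2.** *Consider minimum-cost flow problems on a directed multigraph with fixed linear costs and finite capacities. Let $\bar f$ be optimal for $(\bar z,\bar\kappa)$, and let $(z,\kappa)$ be feasible. Then some optimal flow $f$ for $(z,\kappa)$ has the following properties for every arc $a$. Here $\varepsilon_a=\sum_{c\ne a}|\kappa_c-\bar\kappa_c|$, and $Q$ ranges over the cuts that $a$ enters.*

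*(i) If $f_a<\min\{\bar f_a,\kappa_a\}$, then $\bar f_a-f_a\le\max_Q(\bar z-z)(Q)+\varepsilon_a$.*

*(ii) If $\bar f_a<\min\{f_a,\bar\kappa_a\}$, then $f_a-\bar f_a\le\max_Q(z-\bar z)(Q)+\varepsilon_a$.*

*Proof.* Choose an optimal $f$ that minimizes $\|f-\bar f\|_1$. Form a digraph $\Gamma$ that contains $c$ when $f_c<\min\{\bar f_c,\kappa_c\}$, and the reverse of $c$ when $\bar f_c<\min\{f_c,\bar\kappa_c\}$.

A directed cycle in $\Gamma$ would give a circulation $g$ such that $f+\lambda g$ and $\bar f-\lambda g$ are feasible for small $\lambda>0$. Their combined cost is unchanged, so both are optimal. But $f+\lambda g$ is closer to $\bar f$ than $f$ is. Hence $\Gamma$ is acyclic.

In case (i), $a$ belongs to $\Gamma$. Let $Q$ be the set of nodes reachable in $\Gamma$ from the head of $a$. Then $a$ enters $Q$, and no arc of $\Gamma$ leaves $Q$. This has two consequences.

- An arc $c$ entering $Q$ has $\bar f_c\ge f_c$ or $\bar f_c=\bar\kappa_c$. So $\bar f_c-f_c\ge-|\kappa_c-\bar\kappa_c|$.
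- An arc $c$ leaving $Q$ has $f_c\ge\bar f_c$ or $f_c=\kappa_c$. So $f_c-\bar f_c\ge-|\kappa_c-\bar\kappa_c|$.

Summing over the cut gives $(\bar z-z)(Q)\ge\bar f_a-f_a-\varepsilon_a$. Exchanging the roles of the two flows reverses $\Gamma$ and proves (ii). ∎

The third lemma shows that the choice in step 4 always cancels a unit of surplus.

**Lemma 3.** *Let $\xi,y,A,E,D$ be integer vectors with $\xi(V)=y(V)=W$, $y\ge0$, $0\le E\le A$, $D\ge0$ and $|A|+|D|\le B$. Let $S$ be a cut with $\xi(S)>b(S)$. Let $M$ be a nonempty set of types leaving $S$ that includes all such types occurring in $A$. Let $(u,v)\in M$ maximize $\hat x_u-\hat x_v$, where $\hat x=\xi+\frac12\partial A$, and suppose that $E_{uv}=0$.*

*If the flow problem with $z=\xi-y+\partial E$ and $\kappa_{rs}=K-D_{sr}$ is feasible, then it has an integer optimal flow with $f_{vu}\ge1$.*

The idea is that almost all arcs into $S$ are nearly full. If no optimal flow could use $(v,u)$, local exchanges would show that another type in $M$ has a higher score. The full proof is in Appendix B.

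*Proof of Theorem 1, (a) implies (b).* Condition (a) says that $b(S)-y^0(S)\le I(S)$. By Lemma 1 and (1), every execution is feasible.

Fix a sample path and a benchmark schedule $\pi$, with current holdings $y$. Among the open payments, let $E$ be those executed only by $\pi$, and let $D$ be those executed only by N-PMDE. Put

$$z=x-y+\partial E,\qquad\kappa_{uv}=K-D_{vu}.$$

We maintain the following invariant: there is an integer flow $f$ with

$$\partial f=z,\qquad0\le f\le\kappa,\qquad|f|+|D|\le R^\pi-R. \tag{2}$$

It holds initially with $f=0$, and it implies $R\le R^\pi$. We may always replace $f$ by an integer optimal flow for $(z,\kappa)$. Arrivals change nothing, so four kinds of event remain.

*1. The benchmark executes a payment of type $(u,v)$.* If N-PMDE has not executed it, the payment joins $E$ and $z$ is unchanged. Otherwise it leaves $D$. Then $z$ increases by $\partial_{vu}$ and $\kappa_{vu}$ increases by 1, so we add 1 to $f_{vu}$.

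*2. A payment already executed by N-PMDE expires.* Either nothing changes, or $D$ shrinks and $R^\pi$ grows. The same $f$ works.

*3. Another payment $e$, of type $a=(i,j)$, expires and is tested in step 3.* If $e$ passes the test, we count it provisionally as executed. Remove $e$ from $E$ if it is there, and let $z^\circ=x-y+\partial E$, where $x$ does not yet include $e$.

If both sides treat $e$ alike, (2) is unaffected. Otherwise put $\theta=\frac12(K-L_{ji})>0$. We have $0\le E\le A$ and $0\le D\le L$. For every cut $Q$ that $a$ enters, it follows that

$$|(\bar z-z^\circ)(Q)|+\varepsilon_a\le\Bigl|y(Q)-\frac W2\Bigr|+\frac{|A|}2+\frac{|L|-L_{ji}}2\le\theta. \tag{3}$$

Suppose first that $\pi$ executed $e$ and N-PMDE drops it, so that $\bar f_a\ge\theta$. Then $z$ changes from $z^\circ+\partial_a$ to $z^\circ$, and $R^\pi-R$ falls by 1. Apply Lemma 2 to $(z^\circ+\partial_a,\kappa)$. If the resulting flow had $f_a=0$, then (i) and (3) would give $\bar f_a\le\theta-1$. So $f_a>0$, and by (F2) some integer optimal flow has $f_a\ge1$. Subtracting 1 from $f_a$ restores (2).

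Suppose next that $\pi$ drops $e$ and $e$ passes the test, so that $\bar f_a<\theta\le\bar\kappa_a$. Then $z$ changes from $z^\circ$ to $z^\circ+\partial_a$, and $R^\pi-R$ rises by 1. Apply Lemma 2 to $(z^\circ,\kappa)$. By (ii) and (3), we get $f_a\le\bar f_a+\theta<2\theta\le\kappa_a$. By (F2), some integer optimal flow has $f_a\le\kappa_a-1$. Adding 1 to $f_a$ restores (2).

*4. An iteration of step 4.* Because $e$ is counted as executed, (2) now holds with $\xi=x+\partial_a$ in place of $x$. There are three cases.

- **$A_{uv}=0$.** Then $(u,v)=(j,i)$ and $E_{uv}=0$. Lemma 3 gives an optimal flow with $f_{ij}\ge1$. Dropping $e$ lowers $z$ by $\partial_{ij}$ and lowers $R^\pi-R$ by 1. We subtract 1 from $f_{ij}$.

- **$A_{uv}>0$ and $E_{uv}=0$.** The executed payment joins $D$. Thus $z$ falls by $\partial_{vu}$, $\kappa_{vu}$ falls by 1, and $|D|$ rises by 1. Lemma 3 gives an optimal flow with $f_{vu}\ge1$, and we subtract 1 from $f_{vu}$.

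- **$E_{uv}>0$.** Let $e'$ be the payment that N-PMDE executes. If $e'\in E$, it leaves $E$ and $z$ is unchanged. Otherwise take $e''\in E$ of the same type, which expires no earlier than $e'$. Relabel so that $\pi$ has executed $e'$ instead of $e''$. From now on, let $\pi$ execute $e''$ when it would have executed $e'$, and let $e''$ expire if $e'$ would have expired. This leaves all quantities in (2) unchanged, and its only possible effect on $R^\pi$ is to postpone one drop. Now $e'\in E$, as before.

Step 5 only confirms the provisional execution. Finitely many relabelings occur before any time $t$, and none increases $R^\pi(t)$. Hence $R(t)\le R^\pi(t)$ for the original schedule. ∎

### 4.2 Necessity of the cut condition

We attach prices to nodes and consider the worst priced outcome of a given policy. This is a convex function of the prices. We show that all but one of the types entering a cut each force its slope to rise by $K$.

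Fix a randomized online policy. A *scenario* $\omega$ consists of a finite sample path with backlog at most $B$ and a benchmark schedule for it. Let $|\omega|$ be its number of payments. For payment $k$, of type $a_k$, let $\alpha_k$ be the probability that the policy executes it, and let $o_k\in\{0,1\}$ indicate whether the benchmark does. Put

$$z_\omega=\sum_k(\alpha_k-o_k)\partial_{a_k}=\mathbb E d-(y-y^0),$$

where $d$ and $y$ are taken after all payments have expired. By (1), these vectors lie in a bounded set. For $\eta\ge0$ and $p\in\mathbb R^V$, define

$$J_\omega(p)=\sum_k(o_k-\alpha_k)\bigl(1-\langle p,\partial_{a_k}\rangle\bigr)-\eta|\omega|,\qquad H(p)=\sup_\omega J_\omega(p).$$

Equivalently, $J_\omega(p)=\langle p,z_\omega\rangle+\mathbb ER-R^\pi-\eta|\omega|$. The function $H$ is convex, and the empty scenario shows that $H\ge0$. If $H(0)$ is finite, then $H$ is finite and Lipschitz everywhere.

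Fix a cut $S$, let $N=N_S$, and let $0<\delta\le1/(2N)$. Call $p^0\in\mathbb R^V$ *$\delta$-spaced* if two conditions hold:

- its coordinates differ by at most $(N-1)\delta$;
- the $N$ numbers $\langle p^0,\partial_a\rangle$, for $a$ entering $S$, form an arithmetic progression with step $\delta$.

One example takes the values $0,\delta,\dots,(|S|-1)\delta$ on $S$ and the values $0,-|S|\delta,\dots,-(n-|S|-1)|S|\delta$ outside $S$. A vector that is $\delta$-spaced for $S$ is also $\delta$-spaced for $V\setminus S$.

**Lemma 4.** *Suppose that $H(0)<\infty$ and that $p^0$ is $\delta$-spaced. Let $s$ be a subgradient of $h(\tau)=H(p^0+\tau\mathbf 1_S)$ at some point $\tau\le\frac12$. Then*

$$I(S)\ge s+K(N-1)+y^0(V\setminus S)-10KN\eta/\delta.$$

*Proof.* Write $p(\tau)=p^0+\tau\mathbf 1_S$ and $J_\omega(\tau)=J_\omega(p(\tau))$. Each type $a$ entering $S$ has $\langle p(\tau),\partial_a\rangle=1$ at exactly one value of $\tau$. These values $\tau_1<\dots<\tau_N$ are $\delta$ apart. Put $\tau_0=\tau_1-\delta\ge\frac12$ and

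$$s_k=\frac{h(\tau_k)-h(\tau_{k-1})}{\delta}.$$

By convexity, $s_1\ge s$.

Call a type *cheap* if it does not enter $S$, or if it is the entering type that belongs to $\tau_N$. A cheap type $a$ has $\langle p(\tau),\partial_a\rangle\le1$ on $[\tau_0,\tau_N]$. On this interval, a cheap payment that the benchmark executes therefore adds a nonnegative term to the sum in $J$, whatever the policy does. A coin can be moved between any two nodes by at most three cheap payments.

Let $1\le k<N$, and let $(i,j)$ be the type that belongs to $\tau_k$. Take any scenario $\omega$. After all its payments have expired, append the following, at distinct times:

1. at most $3W$ cheap payments with zero buffering time, which the benchmark uses to move all its coins to $i$;
2. $B$ payments of the cheap type $(j,i)$, which stay open until the end of the construction;
3. $K$ payments of type $(i,j)$ with zero buffering time.

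Complete this in two ways.

- In $\omega^-$, nothing more arrives. The benchmark executes all $K$ payments of type $(i,j)$, and follows each of the first $B$ with one of type $(j,i)$.
- In $\omega^+$, the benchmark drops all $K$. At most $3B$ further cheap payments arrive, with zero buffering time. The benchmark uses them to move a coin from $i$ to $j$ a total of $B$ times, each time returning it by a payment of type $(j,i)$.

Both scenarios have backlog at most $B$ and at most $5K$ new payments. In both, the benchmark executes every new cheap payment.

The policy is online, so its behavior on $\omega$ is unchanged. It also executes the same expected number $\alpha$ of the $K$ payments in both scenarios, because they expire before the sample paths differ. Hence

$$J_{\omega^-}(\tau_{k-1})\ge J_\omega(\tau_{k-1})+(K-\alpha)\delta-5K\eta,$$

$$J_{\omega^+}(\tau_{k+1})\ge J_\omega(\tau_{k+1})+\alpha\delta-5K\eta.$$

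Add these, use that $J_\omega$ is affine, and take the supremum over $\omega$. This gives

$$h(\tau_{k-1})+h(\tau_{k+1})\ge2h(\tau_k)+K\delta-10K\eta.$$

Summing over $k$, we obtain $s_N\ge s+(N-1)(K-10K\eta/\delta)$.

Finally, choose $\omega$ with $J_\omega(\tau_N)\ge h(\tau_N)-\epsilon$. Append at most $3W$ cheap payments that move all benchmark coins into $S$, and call the result $\omega'$. Then

$$\delta\,z_{\omega'}(S)=J_{\omega'}(\tau_N)-J_{\omega'}(\tau_{N-1})\ge\delta s_N-\epsilon-3W\eta.$$

Since now $y(S)=W$, (1) gives $z_{\omega'}(S)\le I(S)-y^0(V\setminus S)$. Let $\epsilon\to0$. ∎

*Proof of Theorem 1, (c) implies (a).* Take $\eta=0$. By (c), $H(0)=0$. Use the example of $p^0$ above, and let $s$ be a subgradient of $h$ at $\frac12$. Then

$$s\ge2\bigl(h(\tfrac12)-h(0)\bigr)\ge-2H(p^0).$$

As $\delta\to0$ we have $p^0\to0$, so $H(p^0)\to0$. Lemma 4 now gives (a). ∎

Adding condition (a) for $S$ and for $V\setminus S$ gives $C(S)\ge2K(N_S-1)+W$. Below this capacity, no choice of initial balances keeps the loss sublinear.

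**Theorem 2.** *Suppose that some cut has $C(S)<2K(N_S-1)+W$, and put $\eta=1/(50KN_S^2)$. Then for every randomized online policy, $\mathbb ER-R^\pi-\eta|\omega|$ is unbounded above over unit-amount scenarios $\omega$ with backlog at most $B$.*

*Proof.* Otherwise $H(0)<\infty$. Take $\delta=1/(2N_S)$ and a subgradient $s$ of $h$ at 0. Adding a constant to all prices does not change $H$, so the corresponding function for $V\setminus S$ is $h(-\tau)$. It has subgradient $-s$ at 0. Applying Lemma 4 to both cuts and adding gives

$$C(S)\ge2K(N_S-1)+W-\tfrac45.$$

Since $C(S)$ is an integer, this contradicts the hypothesis. ∎

### 4.3 Special cases

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

1. *(Single channel.) For $n=2$, the benchmark channel itself satisfies (a) for every $B$, and N-PMDE is PMDE.*
2. *(Pool.) A pool with holdings $q$ satisfies (a) exactly when $q_i\ge y_i^0+(n-2)K$ for all $i$. The least total capital is $W+n(n-2)K$, which equals $(n-1)^2W$ when $B=0$.*
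3. *(Star.) A star satisfies (a) exactly when, in the channel of each leaf $i$, the leaf holds at least $(n-2)K+y^0_i$ and the hub holds at least $(n-2)K+W-y_i^0$.*

*Proof.* For $n=2$ we have $N_S=1$, so $P$ is the set of channel states. The test in step 3 reads

$$2(x_j-W)\ge B-L_{ji}-A_{ij}+A_{ji}.$$

It can hold only if $x_j=W$ and $A_{ji}=0$, and then PMDE drops the payment too. Steps 4 and 5 are the rule of PMDE: execute if feasible, otherwise match with the first-expiring opposite payment, otherwise drop.

In parts 2 and 3, the stated inequalities are (a) for cuts that split off one node or one leaf. Summing them over $k$ nodes or leaves gives (a) for the other cuts, because $k(n-2)-(k(n-k)-1)=(k-1)^2\ge0$. ∎

Every finite time interval has finite backlog, so part 1 recovers the main theorem of [1].

## 5 A policy for general amounts

Now let amounts be real numbers in $(0,m]$. Executing a payment of type $a$ and amount $\mu$ earns $w_a\mu$, for given rates $w_a\ge0$. Taking all rates equal to 1 gives throughput. Put $K'=W+B+2m$.

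We use a flow graph with two arcs for each type $a$, both of capacity $K'$. The *regular* arc costs $w_a$, and the *auxiliary* arc costs $1+n\max_cw_c$.

If a demand can be met on regular arcs alone, then no optimal flow uses an auxiliary arc. Otherwise, the difference between the two flows would contain a simple cycle that lowers the flow on an auxiliary arc and raises it only on regular arcs. Such a cycle has negative cost.

> **Algorithm 2: Processing on arrival**
>
> On arrival of a payment of type $a=(i,j)$:
>
> 1. Let $O$ be the other open payments, and let $x=y^0+d$.
> 2. Compute a minimum-cost flow $\bar f$ for $\bar z=x-\frac W2(\mathbf 1_i+\mathbf 1_j)-\frac12\partial O$.
> 3. Execute the payment now if $\bar f$ puts at most $K'/2$ on the regular arc $a$. Otherwise never execute it.

**Theorem 3.** *Suppose that $I(S)\ge(W+B+2m)N_S$ for every cut. On every sample path with amounts at most $m$ and backlog at most $B$, all executions of Algorithm 2 are feasible. At every time, it has earned at least as much as any benchmark schedule.*

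*Proof.* For a schedule $\pi$, let $o_k$ indicate whether $\pi$ ever executes payment $k$, and let $\alpha_k$ indicate whether Algorithm 2 does. Summing over the payments decided so far, put

$$z=\sum_k(\alpha_k-o_k)\mu_k\partial_{a_k},\qquad g=\sum_k(\alpha_k-o_k)\mu_kw_{a_k}.$$

We prove by induction, for all $\pi$ at once, that $z=\partial f$ for some feasible flow $f$ on regular arcs with cost at most $g$.

This claim proves the theorem. It gives $g\ge0$, which is the bound on earnings. For the schedule that executes nothing, it gives $d=\partial f$ and hence $d(S)\le K'N_S\le I(S)$, which is feasibility.

Consider an arrival of type $a$ and amount $\mu$. The problem in step 2 is feasible: $d$ can be carried on regular arcs, and $\bar z-d$ can be carried on auxiliary arcs with total flow at most $W+B/2$.

Let $y$ be the current holdings of $\pi$. Let $F$ be the earlier payments that $\pi$ will execute but has not executed yet. Then $0\le F\le O$ and $z=x-y-\partial F$. Every cut $Q$ that $a$ enters therefore satisfies

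$$|(z-\bar z)(Q)|\le\frac{W+B}2=\frac{K'}2-m.$$

Lemma 2, with equal capacities, gives an optimal flow $f$ for $z$ with $|f_a-\bar f_a|\le K'/2-m$ on the regular arc $a$. By induction, $f$ uses only regular arcs and costs at most $g$.

If both sides treat the payment alike, nothing changes. If only Algorithm 2 executes it, then $f_a\le K'-m$, and we add $\mu$ to $f_a$. If only $\pi$ executes it, then $f_a\ge m$, and we subtract $\mu$ from $f_a$. In each case the cost of $f$ changes exactly as $g$ does. ∎

Section 4.2 compares only totals after all payments have expired, so its lower bound also applies to throughput. For unit amounts, any online policy thus needs at least $(W+B)(N_S-1)$ on each cut, while $(W+B+2)N_S$ suffices for a policy that never delays a payment. When $N_S$ and $W+B$ are large, the policy's own buffers save only a small share of the worst-case liquidity. On a single channel, by contrast, they remove the dependence on $B$ altogether.

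## 6 Extension to networks below the threshold

Consider unit payments with zero buffering times and distinct arrival times. Call a policy *$c$-competitive* if there is a constant $\beta$ such that $c\,\mathbb ET\ge T^\pi-\beta$ at the end of every such finite sample path, for every $\pi$. Let

$$\varphi=\min_S\frac{C(S)}{N_S}$$

be the value of the sparsest cut, and assume that $\varphi>0$.

**Theorem 4.** *In this setting, every $c$-competitive randomized policy has $c\ge W/\varphi$. If $\gamma\ge1$ is an integer and $I(S)\ge\gamma N_S$ for all cuts, then the policy that executes $(i,j)$ exactly when $d_j-d_i<2\gamma$ is feasible and $(1+W/(2\gamma))$-competitive.*

The proof is in Appendix C. In particular, suppose that every channel starts with equal balances and that $\varphi$ is an even integer. Then the optimal competitive ratio lies between $W/\varphi$ and $W/\varphi+1$.

## 7 Related work

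The closest work is that of Papadis and Tassiulas [1]. The buffered model, the blockage criterion and the idea of matching at expiration are theirs. To our knowledge, Theorem 1 is the first exact characterization of this kind for more than two nodes.

Competitive analysis of payment admission has focused on one channel. For the number of accepted payments of arbitrary size, Avarikioti et al. [2] rule out competitive algorithms, including deterministic ones with any capital augmentation below 2. With a bound on sizes, Bienkowski et al. [3] obtain a tight logarithmic ratio for that objective. Theorem 3 measures amounts rather than counts, so it does not conflict with these bounds. Bastankhah et al. [4] combine admission with rebalancing costs.

For networks, Sivaraman et al. [5] and Varma and Maguluri [6] study throughput under fluid or stochastic demand. Deadlocks are studied in [7], and offline selection of topology and payments in [8].

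Comparing with a benchmark that has fewer resources follows Kalyanasundaram and Pruhs [13]. Awerbuch, Brinkmann and Scheideler [9] show that balancing gives near-optimal adversarial packet throughput with enlarged buffers, and the policy of Theorem 4 belongs to that family. Kanoria and Qian [10] control closed networks without knowing the demand rates, with a loss per request that vanishes as supply grows. They compare at equal supply under stochastic demand. We use more supply, and obtain zero loss on every sample path.

Route independence in credit networks is due to Dandekar et al. [11], and Pickhardt [12] studies feasible wealth distributions and multi-party channels. Lemma 2 is in the tradition of Granot and Veinott [14]. The idea that each possible request direction forces its own share of room is inspired by Bárány's work on balancing games [16]. Section 4.2 adds prices and deadlines to that idea to obtain the exact threshold.

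## 8 Conclusion

For equal amounts and bounded backlog, one family of cut inequalities decides whether a network can match a clairvoyant pool on every sample path. A network version of PMDE succeeds whenever any online policy does.

Our necessity results concern the pooled benchmark. A clairvoyant scheduler confined to a particular PCN may be cheaper to match, and we have not determined that threshold. The exact threshold for unequal amounts is also open, as is the cost of replacing the central controller by local decisions.

## Appendix A: Summary of notation

| Symbol | Meaning |
|---|---|
| $W$, $y^0$, $y$ | Capital, initial holdings and current holdings of the benchmark |
| $B$, $K$ | Backlog bound, and $W+B$ |
| $I(S)$, $C(S)$, $N_S$ | Inbound liquidity, capacity and number of entering types of a cut |
| $d$, $x$ | Net amounts received under the online policy, and $y^0+d$ |
| $A$, $L$ | Other open payments not yet executed, and already executed, by N-PMDE |
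| $E$, $D$ | Open payments executed only by the benchmark, and only by N-PMDE |
| $R$, $T$ | Blockage and throughput |

## Appendix B: Proof of Lemma 3

Suppose that every integer optimal flow has $f_{vu}=0$. Fix one such flow, which exists by (F2). Note that $\kappa_{vu}\ge W\ge1$.

**The other arcs into $S$ are nearly full.** Let $\sigma$ be the sum of $E_c$ over the types $c$ leaving $S$, so that $\sigma\le|A|$. Then $z(S)\ge K(N_S-1)+1-\sigma$. The flow entering $S$ is at least $z(S)$, so

$$\sum_{c\text{ enters }S,\ c\ne(v,u)}(K-f_c)\le\sigma-1. \tag{4}$$

Thus $\sigma\ge1$. Since $E_{uv}=0$, the set $M$ contains a type other than $(u,v)$. Also, every arc $c\neq(v,u)$ entering $S$ has $f_c\ge K+1-\sigma\ge1$.

**Local exchanges.** Let $u'\in S\setminus\{u\}$, so that $f_{vu'}\ge1$. Each of the following exchanges would put one unit on $(v,u)$ without raising the cost. Each must therefore be infeasible.

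- For $r\notin\{u,u',v\}$, replace a unit on each of $(v,u')$ and $(r,u)$ by a unit on each of $(v,u)$ and $(r,u')$. Hence $f_{ru}=0$ or $f_{ru'}=\kappa_{ru'}$. In both cases $f_{ru'}-f_{ru}\ge\kappa_{ru'}-K$.
- For $r\notin\{u,u'\}$, reroute a unit from $v\to u'\to r$ to $v\to u\to r$. Hence $f_{u'r}=0$ or $f_{ur}=\kappa_{ur}$. In both cases $f_{ur}-f_{u'r}\ge\kappa_{ur}-K$.
- Shorten $v\to u'\to u$ to $v\to u$. Hence $f_{u'u}=0$.

We have the identity

$$z_{u'}-z_u=\sum_{r\notin\{u,u'\}}\bigl[(f_{ru'}-f_{ru})+(f_{ur}-f_{u'r})\bigr]+2(f_{uu'}-f_{u'u}).$$

For $r=v$, the first difference equals $f_{vu'}$. The capacity deficits $K-\kappa_c$ above belong to distinct arcs, so they sum to at most $|D|$. This proves the first inequality below. The same argument with all arcs reversed proves the second:

$$z_{u'}-z_u\ge f_{vu'}-|D|\quad(u'\in S,\ u'\ne u),\qquad z_v-z_{v'}\ge f_{v'u}-|D|\quad(v'\notin S,\ v'\ne v). \tag{5}$$

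**A type with a higher score.** We have $\hat x=z+y-\partial(E-A/2)$. So every $\ell\in\{-1,0,1\}^V$ satisfies

$$\langle\ell,\hat x\rangle\ge\langle\ell,z\rangle-W-\sum_c\rho_c,\qquad\text{where }\rho_c=(E_c-A_c/2)\langle\ell,\partial_c\rangle\le A_c. \tag{6}$$

*Case 1: all types in $M$ have head $v$, or all have tail $u$.* In the first situation, choose $(u',v)\in M$ with $u'\ne u$ and put $\ell=\mathbf 1_{u'}-\mathbf 1_u$. In the second, choose $(u,v')\in M$ with $v'\ne v$ and put $\ell=\mathbf 1_v-\mathbf 1_{v'}$. The choice of $(u,v)$ gives $\langle\ell,\hat x\rangle\le0$. By (4) and (5), we have $\langle\ell,z\rangle\ge K+1-\sigma-|D|$.

Consider a type $c$ leaving $S$ with $A_c>0$, so that $c\in M$. If $c=(u,v)$, then $E_c=0$. Otherwise $\langle\ell,\partial_c\rangle\in\{0,-1\}$. In each case $E_c+\rho_c\le A_c$. Therefore $\sigma+\sum_c\rho_c\le|A|$, and (6) gives

$$\langle\ell,\hat x\rangle\ge K+1-W-|A|-|D|\ge1.$$

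This is a contradiction.

*Case 2: otherwise.* There are $u'\in S\setminus\{u\}$ and $v'\notin S\cup\{v\}$ such that $M$ contains either $(u',v')$, or both $(u',v)$ and $(u,v')$. Put $\ell=\mathbf 1_{u'}-\mathbf 1_u+\mathbf 1_v-\mathbf 1_{v'}$. In both situations, the choice of $(u,v)$ gives $\langle\ell,\hat x\rangle\le0$.

By (4) and (5), we have $\langle\ell,z\rangle\ge2K+1-\sigma-2|D|$. Then (6) gives

$$\langle\ell,\hat x\rangle\ge2K+1-W-2|A|-2|D|\ge W+1.$$

This is again a contradiction. ∎

## Appendix C: Proof of Theorem 4

**Lower bound.** Fix a $c$-competitive policy. Consider the finite sample paths that begin with a fixed prefix containing $W$ payments of each type. On any such path, the benchmark can gather its coins at a node of its choice and then remain idle. Let $X$ be the set of final vectors $\mathbb Ed$ over these paths.

Fix a cut $S$ and a $\delta$-spaced vector $p^0$. Put $p(\tau)=p^0+\tau\mathbf 1_S$ and $h(\tau)=\sup_{\chi\in X}\langle p(\tau),\chi\rangle$. By (1), all slopes of $h$ lie in $[-I(V\setminus S),I(S)]$.

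Let $a=(i,j)$ enter $S$, and choose $\tau$ with $\langle p(\tau),\partial_a\rangle=0$. Take a path that ends at $\chi\in X$. Append $2r$ blocks of $W$ payments, alternately of types $(i,j)$ and $(j,i)$. The benchmark can execute all of them.

For any $\epsilon>0$ and large enough $r$, the policy must therefore execute at least $W/c-\epsilon$ payments in expectation in some block. So $X$ contains points $\chi+\lambda\partial_a$ and $\chi+\lambda'\partial_a$ with $\lambda'-\lambda\ge W/c-\epsilon$. Evaluate the first at $\tau-\delta$ and the second at $\tau+\delta$, let $\epsilon\to0$, and take the supremum over $\chi$. This gives

$$h(\tau-\delta)+h(\tau+\delta)\ge2h(\tau)+\delta W/c.$$

The $N_S$ values of $\tau$ are $\delta$ apart, so the slope of $h$ rises by at least $N_SW/c$ in total. Hence $C(S)\ge N_SW/c$.

**Upper bound.** We first show that $d(S)\le\gamma N_S$ always holds. Suppose that $(i,j)$ enters a cut $S$ with $d(S)=\gamma N_S$. The constraints for $S\setminus\{j\}$ and $S\cup\{i\}$, which also hold for $\emptyset$ and $V$, give

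$$d_j-d_i\ge\gamma\bigl(2N_S-N_{S\setminus\{j\}}-N_{S\cup\{i\}}\bigr)=2\gamma.$$

So the payment is dropped. By integrality and (1), the policy is feasible.

Now use the potential $\Phi=(\|d\|_2^2-2\langle d,y\rangle)/(4\gamma)$. It starts at 0 and is never below $-W^2/(4\gamma)$. A payment of type $(i,j)$ changes it as follows.

- If only the benchmark executes it, $\Delta\Phi=-(d_j-d_i)/(2\gamma)\le-1$.
- If only the policy executes it, $\Delta\Phi=(d_j-d_i+1+y_i-y_j)/(2\gamma)\le1+W/(2\gamma)$.
- If both execute it, $\Delta\Phi=(y_i-y_j-1)/(2\gamma)\le W/(2\gamma)$.

In each case, $\Delta T^\pi+\Delta\Phi\le(1+W/(2\gamma))\,\Delta T$. Summing over all payments gives

$$T^\pi\le\Bigl(1+\frac W{2\gamma}\Bigr)T+\frac{W^2}{4\gamma}.\qquad∎$$
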